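# The Price of Zero-Forgetting in Efficient Continual Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-forgetting methods for continual learning embed each task in a subnetwork and then freeze its weights. We ask whether they can be as compact as a jointly trained network while being as cheap at inference. We show that they cannot, and we determine the worst-case loss. For linear tasks in $\mathbb R^d$ sharing a generic rank-$r$ representation, a task that adds $p$ weights must read at least $r(d-p)$ frozen weights to be fitted exactly. This bound is attained, and it holds for every architecture, mask and task order. Joint training beats it polynomially when $d$ is a large power of $r$. We deduce that, for every $\eta>0$, some task sequences fit in a two-layer network with $S$ weights and inference cost $F$, while every zero-forgetting learner with cost $F^{1/\eta}$ needs $SF^{1-\eta}$ weights. Training each task separately needs at most $SF$, so the exponent is optimal. The separation also appears at constant error. Under channel budgets for which joint training is exact, every zero-forgetting learner can be asymptotically as bad as predicting zero.

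## 1. Introduction

*Continual learning* (CL) asks one model to absorb a stream of tasks without losing the earlier ones. *Zero-forgetting* methods such as progressive networks (Rusu et al., 2016) and PackNet (Mallya and Lazebnik, 2018) ensure this by never changing a trained weight. A new task may read the frozen weights and add a few of its own.

Li et al. (2022) proved that frozen representations reduce the sample complexity of later tasks. They also asked whether the benefits of sharing survive when every task must use a cheap subnetwork. Their ESPN algorithm imposes two budgets per task, one on new weights and one on FLOPs. The evidence for it is experimental, and their bounds leave the loss caused by freezing as an unevaluated *representation mismatch*. We study the question that remains.

> *Which weight and FLOPs budgets can a zero-forgetting learner meet? How much larger must they be than the budgets of joint training?*

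Our lower bounds are unconditional. They allow unlimited data, replay and training time.

• **The exact frontier of zero-forgetting.** Suppose linear tasks share a rank-$r$ representation. One can store each task separately, which is fast, or freeze the representation and store small heads, which is compact. We prove that nothing improves on interpolating between the two (Theorem 1). A version with finite precision and constant error also holds (Theorem 2).

• **A separation from joint training.** If tasks are frozen in batches, weights and FLOPs can both fall polynomially below this frontier (Theorem 3). The construction adapts a data structure of Alman and Vassilevska Williams (2026). The table summarizes the comparison.

| Method | New weights per task | Weights read per task |
|---|---|---|
| Separate models | $d$ | $d$ |
| Frozen shared representation | $r$ | $O(rd)$ |
| Any zero-forgetting learner | $p$ | at least $r(d-p)$ |
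| Joint training, $d\ge r^{c(\eta)}$ | $O(dr^{-1/\eta})$ | $O(dr^{\eta})$ |

• **The worst-case price.** Without an inference budget, freezing increases the size of a two-layer linear network by at most a factor of three. With any polynomial inference budget, the worst-case factor is $F^{1-o(1)}$, where $F$ is the per-task cost of the joint network (Theorem 4). In the worst case, no zero-forgetting method does much better than sharing nothing.

• **Maximal mismatch under channel budgets.** For linear heads on arbitrary nonlinear channels, freezing can raise the excess risk from $0$ to $1-o(1)$, even with polynomially larger budgets (Theorem 5). This requires joint heads of large norm (Proposition 1).

We next review related work and state the results. Complete proofs are in the appendix.

## 2. Related Work

**Continual learning.** Knoblauch et al. (2020) and Chen et al. (2022) study the memory a continual learner must retain. Our learner has unlimited memory, and only its deployed network is charged. Schwarz et al. (2018) periodically consolidate a trainable network into a long-term one. Theorem 3 gives a setting where consolidation provably beats every method that freezes immediately.

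**Representation learning theory.** Balcan et al. (2015) and Cao et al. (2022) show that tasks of rank $r$ can be learned sequentially with $\widetilde O(r)$ linear features. The former also treat sparse Boolean features under anchor assumptions. Wang et al. (2025) bound the number of representation updates for general classes. These works do not give lower bounds under an inference budget. Bhaskara and Tai (2019) approximate arbitrary sparse dictionaries offline when the coefficients are bounded. Proposition 1 is an online form of their argument.

**Algebraic complexity.** Parameter counting for generic linear maps is classical (Winograd, 1970; Valiant, 1977). We apply it to several alternative futures of one learner, all of which share the same frozen weights. That many copies of a problem can be cheaper together than apart is known as mass production (Uhlig, 1974).

Our Lemma 2 is a result of this kind, and its construction is due to Alman and Vassilevska Williams (2026, Section 4), building on Schönhage (1981). We use a smaller case of Schönhage's identity and count only the storage that depends on the tasks. We include a proof because we need this linear form with an arbitrarily large polynomial saving. Our contributions are the lower bounds for frozen networks and the resulting separations.

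## 3. Zero-Forgetting Under Weight and FLOPs Budgets

**Notation.** Write $[n]=\{1,\dots,n\}$. Inputs $x$ are standard Gaussian, and task $t$ has regression function $f_t(x)=\langle\beta_t,x\rangle$. The excess risk of a predictor $f$ is $\|f-f_t\|^2=\mathbb E(f(x)-f_t(x))^2$. We say that $f$ *fits* the task if this is zero.

**Definition 1 (Supernet and cost).** Fix a countable family of *architectures*. Each is a locally Lipschitz function of the input and finitely many weights. The family includes all graphs of additions and multiplications with rational constants.

A *supernet* is a finite list of real weights. A *subnetwork* is an architecture whose weight slots are filled from the list, with repetition allowed. Its *cost* is the number of distinct list entries it reads.

The family may contain networks of any depth with ReLU units, attention, weight tying or hypernetworks. Masks and wiring are free. A graph of $N$ unary or binary operations reads at most $N+1$ weights, so a lower bound on cost is a lower bound on FLOPs. In our constructions, FLOPs are at most twice the stated cost bound.

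**Definition 2 (Zero-forgetting learner).** The learner starts from a finite supernet. On task $t$ it sees $\beta_t$, appends $p_t$ weights, and commits to a subnetwork. Let $F_t$ be the number of earlier entries that this subnetwork reads. The learner may be randomized, and it remembers everything it has seen.

A learner that knows $\beta_t$ can simulate samples, so our lower bounds apply at every sample size.

## 4. Theoretical Analysis of Adding Tasks Sequentially

We begin with the standard shared-representation model

$$\beta_t=W^\top v_t,\qquad v_t\overset{\text{iid}}{\sim}\mathcal N(0,I_r/r).\tag{1}$$

Here $W\in\mathbb R^{r\times d}$ is uniformly distributed among matrices with orthonormal rows, independently of the heads $v_t$. The learner knows $W$, and its initial supernet may depend on $W$ arbitrarily. The zero predictor has expected excess risk $1$.

### 4.1 The Exact Frontier

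**Theorem 1.** *Under (1), for any zero-forgetting learner, almost surely every fitted task satisfies $p_t\ge r$ and*

$$p_t+\frac{F_t}{r}\ \ge\ d.\tag{2}$$

*Conversely, for each integer $p\in[r,d]$, some learner fits every task with $p_t=p$ and $F_t=r(d-p)$.*

**Proof sketch:** There are countably many ways to choose an architecture and frozen weights for it. If the learner succeeds with positive probability, then one choice works for a set of heads of positive measure. Take $r$ heads from this set. The corresponding tasks have $rd$ degrees of freedom, and they are described by $F_t+rp_t$ numbers.

**Interpretation:** Saving one new weight requires reading $r$ frozen weights. A learner that uses $o(rd)$ FLOPs must therefore store almost a full model for every task. A favorable task order does not help. Each permutation of the tasks has law (1), so (2) holds almost surely for all orders at once.

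The same argument limits what a small rewritable memory can do.

**Corollary 1.** *Give the learner $M$ additional rewritable weights, and let it change the subnetworks of old tasks. Suppose that after each task, all tasks so far are fitted at cost at most $F$, where $d\le F\le rd/2$. If $M\le rd^2/(32F)$, then almost surely the learner appends at least $d/8$ weights per task in the long run.*

### 4.2 Finite Precision and Constant Error

We now count bits and drop the requirement of an exact fit. Fix two prefix-free codes and any map from pairs of codewords $(z,y)$ to square-integrable predictors $f_{z,y}$. On task $t$ the learner outputs a pair $(Z,Y)$. The string $Z$ describes the reused part of the subnetwork, including its wiring and weight values. The string $Y$ describes everything new. Let $\mathcal P$ denote all information available before task $t$, including $W$.

**Theorem 2.** *Assume (1) and $d\ge 2r$. Put $L=\mathbb E|Z|$, $p=\mathbb E|Y|$ and $h=H(Z\mid\mathcal P)$, all in bits. Then*

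$$\mathbb E\|f_{Z,Y}-f_t\|^2\ \ge\ 1-128\left(\frac pd+\frac{L}{rd}+\frac{h+1}{r}\right).$$

**Interpretation:** The first two terms in parentheses mirror (2). A reused part with $F$ operations and $b$-bit weights has $L=O(F(b+\log(F+d)))$. The third term charges for the choice of that part. If the learner picks one of $Q$ stored masks, then $h\le\log_2Q$. A newly learned mask can be included in $Y$.

## 5. Adding Tasks in Batches via Consolidation

Inequality (2) might look like a property of the tasks. We show that it is caused by freezing them one at a time.

**Theorem 3.** *For every $\eta\in(0,1)$ there is an integer $c\ge1+1/\eta$ such that the following holds for all large $r$ and all $d\ge r^c$. There are integers*

$$B\le r^c,\qquad k\le r^{\eta},\qquad P\le Bd\,r^{-1/\eta}$$

*with this property. For every $W\in\mathbb R^{r\times d}$ there are a linear map $E:\mathbb R^{r\times B}\to\mathbb R^P$ and a matrix $\Gamma\in\mathbb R^{Bd\times P}$, with at most $k$ nonzeros per row, such that for all $v_1,\dots,v_B$,*

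$$(W^\top v_b)_q=\sum_{j=1}^P\Gamma_{(b,q),j}\,E(v_1,\dots,v_B)_j\qquad(b\in[B],\ q\in[d]).\tag{3}$$

**The algorithm.** Freeze the nonzero entries of $\Gamma$ once. Then repeat:

1. Store each arriving $\beta_t$ in a rewritable buffer and serve the task from there.
2. When the buffer holds $B$ tasks, freeze $z=E(v_1,\dots,v_B)$.
3. Serve the $b$-th of these tasks by $x\mapsto\sum_j z_j\sum_q\Gamma_{(b,q),j}x_q$, and clear the buffer.

Step 3 is a sparse two-layer network of cost at most $2dk\le2dr^\eta$. By (3), no prediction ever changes. Thus any statistical guarantee for estimated $W$ and $v_t$ is preserved. A network for $T\ge r^{2c}$ tasks has at most

$$Bdk+\lceil T/B\rceil P\ \le\ 3Td\,r^{-1/\eta}$$

weights. With these budgets, the left side of (2) is $O(dr^{\eta-1})$.

**Discussion.** Let $d$ and $T$ be polynomial in $r$. The network reuses only $B$ masks, and $O(\log r)$-bit weights give it vanishing excess risk (Appendix C). Now let a zero-forgetting learner use the same precision, polynomially many stored masks, $d\sqrt r$ operations and $d/r$ new weights per task. For $\eta<1/2$, both budgets are polynomially larger than those of the joint network. Yet Theorem 2 gives expected excess risk $1-o(1)$.

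The buffer is necessary up to a polynomial. It holds at most $r^c$ tasks, and Corollary 1 shows that room for $\Omega(r^{1-\eta})$ tasks is required.

## 6. Application to Shallow Networks

Call a task sequence *$(S,F)$-realizable* if it is fitted by a two-layer linear network with at most $S$ untied weights, in which each task has its own nonempty head and cost at most $F$. A learner that may overwrite weights can match both numbers by retraining. The next theorem gives the price of not overwriting.

**Theorem 4.**

*(a) A zero-forgetting learner can fit every $(S,F)$-realizable sequence with $SF$ weights at cost $F$.*

*(b) With no limit on cost, $3S$ weights suffice.*

*(c) For every $\eta\in(0,1)$ there are arbitrarily large $F$, a number $S\le F^{O_\eta(1)}$, and a distribution on $(S,F)$-realizable sequences with the following property. For any zero-forgetting learner, almost surely, fitting all tasks at cost at most $F^{1/\eta}$ requires at least $SF^{1-\eta}$ weights.*

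**Proof sketch:** For (c), tasks arrive in $B$ domains. Each domain has fresh features and uses the same $d$ heads on them. By (3), a joint network can share channels across domains. A zero-forgetting learner meets the domains one at a time, so the argument of Theorem 1 charges it in full for each.

**Interpretation:** Any two of freezing, compactness and cheap inference are compatible. Requiring all three loses almost the full factor $F$ that is lost by sharing nothing. The joint network is shallow and linear, while the learner may use any architecture.

## 7. Inference Efficiency via Channel Selection

ESPN controls FLOPs by selecting channels. We model this by letting the supernet be a list of *channels*, each an arbitrary square-integrable function. Each task has a private linear head on a few channels. A zero-forgetting learner may only append channels. Precision and the choice of channels are unrestricted.

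**Theorem 5.** *For every $\eta\in(0,1)$ and all large $r$, there is a distribution on sequences of $T=r^{O_\eta(1)}$ unit-norm linear tasks such that:*

*(a) A joint supernet with at most $Tr^{-1/\eta}$ channels fits every task, using at most $r^\eta$ channels per task.*

*(b) Let $1/r\le\delta\le1/16$. Every zero-forgetting learner with at most $\delta T$ channels in total and at most $\delta r/\ln T$ per task has expected average excess risk at least $1-C\delta^{1/5}$. Here $C$ is an absolute constant.*

Thus the mismatch at infinite sample size can be as large as the risk of predicting zero. The next result gives a condition under which freezing is affordable.

**Proposition 1.** *Let $0<\varepsilon<1/2$ and $\kappa\ge1$. Suppose $\|\beta_t\|\le1$ and each $\beta_t$ is within $\varepsilon$ of a combination of $R$ fixed unknown unit vectors, with coefficients of $\ell_1$ norm at most $\kappa$. Then a zero-forgetting learner attains excess risk at most $4\varepsilon^2$ on every task. It uses at most $2R\kappa^2/\varepsilon^2$ linear channels in total and $O((\kappa/\varepsilon)^4\log(1/\varepsilon))$ per task.*

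The instance in Theorem 5 has $\kappa=r^{O_\eta(1)}$. Hence the polynomial dependence on $\kappa$ cannot be removed from both bounds, even for constant $\varepsilon$.

## 8. Conclusion and Discussion

We determined the budgets that zero-forgetting learners can meet in the standard linear model, and the exponent of their worst-case overhead over joint training. The overhead comes from combining an inference budget with immediate freezing. More data, replay and richer architectures do not remove it.

**Limitations and future directions.** The joint networks are asymptotic constructions with large exponents, and we do not propose them for practical use. Theorems 1 and 4 concern exact fits. At constant error, Theorem 2 charges for mask entropy and Theorem 5 assumes linear heads. The optimal frontier for joint training remains open, as do the best exponents in Proposition 1.

## Organization of the Appendix

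1. Appendix A proves Theorem 1 and Corollary 1.
2. Appendices B, C and D prove Theorems 2, 3 and 4.
3. Appendix E proves Theorem 5 and Proposition 1.

## Appendix A. Proofs of Theorem 1 and Corollary 1

**Lemma 1.** *Let $W$ be as in (1), and let $\mathcal P$ be a $\sigma$-field that determines $W$ and a finite list of reals. Let $U\in\mathbb R^{r\times B}$ have iid Gaussian entries, independent of $\mathcal P$. Fix countably many locally Lipschitz maps $g:\mathbb R^F\times\mathbb R^P\to\mathbb R^{d\times B}$, where $F$ and $P$ depend on $g$. Almost surely, whenever $g(z,y)=W^\top U$ with the entries of $z$ taken from the list and $y$ arbitrary,*

$$F+\lceil r/B\rceil P\ge rd.$$

**Proof.** Put $n=\lceil r/B\rceil$ and fix $g$ with $F+nP<rd$.

**• Step 1: A null set.** Let $\mathcal N\subset\mathbb R^{d\times r}$ be the set of matrices formed by the first $r$ columns of $[g(z,y_1),\dots,g(z,y_n)]$, over all real $z,y_1,\dots,y_n$. It is a locally Lipschitz image of $\mathbb R^{F+nP}$. Hence it is $\sigma$-compact and Lebesgue null.

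**• Step 2: Almost every $W$ avoids it.** Realize $W$ through the polar decomposition $G=W^\top J$ of a standard Gaussian $G\in\mathbb R^{d\times r}$. For every invertible $V\in\mathbb R^{r\times r}$, the matrix $GV$ has a density, so $\mathbb P(GV\in\mathcal N)=0$. By Fubini's theorem, $\{V:GV\in\mathcal N\}$ is null for almost every $G$. Since $J$ is invertible, $\mathcal N_W=\{V:W^\top V\in\mathcal N\}$ is null for almost every $W$.

**• Step 3: Alternative futures.** Fix such a $W$ and any $z\in\mathbb R^F$. Let $\mathcal E_z$ be the Borel set of all $U$ with $W^\top U\in g(z,\mathbb R^P)$. Then

$$\mathcal E_z^{\,n}\subset\mathcal N_W\times\mathbb R^{r\times(nB-r)},$$

so $\mathcal E_z$ is null. Given $\mathcal P$, only countably many pairs $(g,z)$ are available, and $U$ has a density. Thus $U$ almost surely avoids all their sets $\mathcal E_z$. ∎

**Proof of Theorem 1.** A subnetwork is continuous. If it fits task $t$, its values at the standard basis vectors are therefore the coordinates of $\beta_t$. These values form a locally Lipschitz function $g(z,y)$ of the frozen weights $z$ and new weights $y$ that it reads. Only countably many such functions arise, so Lemma 1 with $B=1$ gives (2). If $P<r$, each set $Wg(z,\mathbb R^P)$ is null in $\mathbb R^r$ and almost surely misses $v_t=W\beta_t$. Hence $p_t\ge r$.

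For the converse, the first $r$ columns of $W$ are almost surely independent. So the last $d-p$ coordinates of $\beta_t$ are a fixed linear function of its first $r$. Freeze this $(d-p)\times r$ matrix initially, and append the first $p$ coordinates of each task. ∎

**Proof of Corollary 1.** Let $B=\lfloor rd/(2F)\rfloor$, so that $rd/(4F)\le B\le r$. Consider $B$ consecutive tasks, during which $P$ weights are appended. At the end of this window, their subnetworks read at most $BF\le rd/2$ weights frozen before it, and at most $P+M$ others. Lemma 1 gives

$$\frac{rd}2+\frac{2r}{B}(P+M)\ge rd.$$

Thus $P+M\ge Bd/4$. Since $M\le Bd/8$, we get $P\ge Bd/8$. ∎

## Appendix B. Proof of Theorem 2

We use a change of measure, as in Russo and Zou (2016), through the Donsker–Varadhan inequality

$$\mathbb E_{\mathbb P}\Phi\le \mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\mathbb E_{\mathbb Q}e^\Phi.\tag{4}$$

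Projecting a predictor onto linear functions cannot increase its excess risk. So assume $f_{z,y}(x)=\langle\theta(z,y),x\rangle$. The expected excess risk is then $1-a$, where

$$a=\mathbb E\big[2\langle\beta_t,\theta(Z,Y)\rangle-\|\theta(Z,Y)\|^2\big].$$

We may assume that this risk is finite.

**• Step 1: Alternative futures.** Given $(\mathcal P,Z)$, draw $r$ independent copies $(v^i,Y^i)$ of $(v_t,Y)$. Let $V$ have columns $v^i$, and let $\Theta$ have columns $\theta(Z,Y^i)$. Then

$$ra=\mathbb E\big[2\langle W^\top V,\Theta\rangle-\|\Theta\|_F^2\big].$$

Let $\mathbb P$ be the law of $(W,V)$. Under $\mathbb Q$, let $W$ have the same law and let $V$ be independent of it, with iid $\mathcal N(0,1/r)$ entries. Since $v_t$ is independent of $\mathcal P$, data processing gives

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le r\,I(v_t;\mathcal P,Z)=r\,I(v_t;Z\mid\mathcal P)\le rh.$$

**• Step 2: Truncation.** Let $V_0$ be the Frobenius projection of $V$ onto the set $\{\|\cdot\|_{\rm op}\le4\}$, and put $\Delta=\|V-V_0\|_F$. This set has $\mathbb Q$-measure at least $1/2$, because $\mathbb E_{\mathbb Q}\|V\|_{\rm op}\le2$. Gaussian isoperimetry gives $\mathbb Q(\Delta>u)\le e^{-ru^2/2}$, so $\mathbb E_{\mathbb Q}e^{r\Delta^2/4}\le2$. By (4),

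$$\mathbb E\Delta^2\le4(h+1).$$

**• Step 3: A union over descriptions.** Let $M\in\mathbb R^{d\times r}$ be fixed, with singular value decomposition $\sum_j\sigma_ja_jb_j^\top$. Given its predecessors, $W^\top b_j$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. A uniform unit vector $u\in\mathbb R^N$ satisfies $\mathbb Ee^{\langle u,w\rangle}\le e^{\|w\|^2/(2N)}$. Iterating this bound gives

$$\mathbb Ee^{\langle W^\top,M\rangle}\le e^{\|M\|_F^2/d}.$$

Define $G(\Theta')=2\langle W^\top V_0,\Theta'\rangle-\frac12\|\Theta'\|_F^2$ and $\mu=d/128$. For fixed $\Theta'$, condition on $V$ and take $M=2\mu\Theta'V_0^\top$. This gives

$$\mathbb E_{\mathbb Q}e^{\mu G(\Theta')}\le\exp\big((64\mu^2/d-\mu/2)\|\Theta'\|_F^2\big)=1.$$

Now let

$$\Phi=\ln\sum_{z,y^1,\dots,y^r}2^{-|z|-\sum_i|y^i|}\exp\big(\mu G([\theta(z,y^i)]_{i\le r})\big).$$

Kraft's inequality gives $\mathbb E_{\mathbb Q}e^\Phi\le1$. Apply (4), and bound $\Phi$ below by its term for $(Z,Y^1,\dots,Y^r)$. We obtain

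$$\mu\,\mathbb EG(\Theta)\le L+rp+rh.$$

**• Step 4: Conclusion.** Since $W^\top$ is an isometry,

$$2\langle W^\top(V-V_0),\Theta\rangle-\tfrac12\|\Theta\|_F^2\le2\Delta^2.$$

Therefore $ra\le128(L+rp+rh)/d+8(h+1)$. Divide by $r$ and use $d\ge2r$. ∎

## Appendix C. Proof of Theorem 3

The following lemma adapts the construction of Alman and Vassilevska Williams (2026).

**Lemma 2.** *Let $1\le s\le m$ and $\ell\ge6m$ be integers, with $r\le2^m$ and $d\ge2^\ell$. Then (3) holds with*

$$B=\binom{\ell+m}{m}3^\ell,\qquad k=\sum_{j=0}^s\binom mj6^j,\qquad P\le B(m+1)\Big(2d\Big(\frac{6m}{\ell}\Big)^s+2^\ell\Big).$$

**Proof.**

**• Step 1: Schönhage's identity.** Take left variables $\xi_1,\xi_2,\xi_3,u_1,u_2$ and right variables $\zeta_1,\zeta_2,w_1,w_2$. Call the $u_i$ and $w_i$ *inner*, and the others *outer*. Define

$$\begin{aligned}
\pi_{11}&=(\xi_1+u_1)(\zeta_1+w_1), &\pi_{12}&=\xi_1(\zeta_2-w_1),\\
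\pi_{21}&=(\xi_2+u_2)(\zeta_1+w_2), &\pi_{22}&=\xi_2(\zeta_2-w_2),\\
\pi_{31}&=(\xi_3-u_1-u_2)\zeta_1, &\pi_{32}&=\xi_3\zeta_2,\\
\pi_0&=-(\xi_1+\xi_2+\xi_3)(\zeta_1+\zeta_2),\quad &\pi_\ast&=u_1w_1+u_2w_2.
\end{aligned}$$

With $\Sigma=[3]\times[2]$, direct expansion gives

$$\pi_\ast=\pi_0+\sum_{\sigma\in\Sigma}\pi_\sigma.\tag{5}$$

Moreover, the only monomial of $\pi_{ij}$ with two outer variables is $\xi_i\zeta_j$.

**• Step 2: Embedding the tasks.** Put $n=\ell+m$. A word $\omega\in(\Sigma\cup\{0,\ast\})^n$ defines a bilinear form $\pi_\omega=\bigotimes_i\pi_{\omega_i}$ on $(\mathbb R^5)^{\otimes n}\times(\mathbb R^4)^{\otimes n}$. The coordinates of these spaces are strings of variables.

A left string with exactly $m$ inner variables is a triple $(I,\alpha,\lambda)$. Here $I\subset[n]$ is the set of inner positions, while $\alpha\in[3]^\ell$ and $\lambda\in[2]^m$ list the outer and inner indices from left to right. Such a right string is likewise a triple $(I,q,\lambda)$ with $q\in[2]^\ell$.

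Index the $B$ tasks by pairs $b=(I,\alpha)$ and the rows of $W$ by $\lambda$. Split the columns of $W$ into at most $2d/2^\ell$ groups, each indexed by $q\in[2]^\ell$. Pad with zeros where needed. Define a left tensor, and one right tensor for each group, by

$$\mathcal V_{(I,\alpha,\lambda)}=(v_{(I,\alpha)})_\lambda,\qquad\mathcal W_{(I,q,\lambda)}=W_{\lambda q}.$$

All other entries are zero.

Let $\omega(b,q)$ have the letter $\ast$ on $I$ and the letter $(\alpha_j,q_j)$ at the $j$-th position outside $I$. A pair of strings contributing to $\pi_{\omega(b,q)}(\mathcal V,\mathcal W)$ must be inner on $I$. Each string has exactly $m$ inner variables, so both are outer elsewhere. Step 1 then gives

$$\pi_{\omega(b,q)}(\mathcal V,\mathcal W)=\sum_\lambda(v_b)_\lambda W_{\lambda q}=(W^\top v_b)_q.$$

**• Step 3: A short expansion.** Start from $\omega(b,q)$. While a word contains a $\ast$ and has fewer than $\ell+s$ letters from $\Sigma$, expand its leftmost $\ast$ by (5). The final words have two types.

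1. The word has $\ell+s$ letters from $\Sigma$. Its other letters, read in order, are zeros followed by stars.
2. The word has no star and has $\ell+j$ letters from $\Sigma$, with $0\le j<s$.

Given the starting word, a final word is determined by the at most $s$ positions of $I$ that received letters from $\Sigma$, together with those letters. So there are $k$ final words.

For every word of type 1 and every group, let $\pi_\omega(\mathcal V,\mathcal W)$ be a coordinate of $E$. It enters (3) with coefficient $1$ whenever it occurs in the expansion.

A word of type 2 factors into linear forms, $\pi_\omega=L_\omega(\mathcal V)R_\omega(\mathcal W)$. Let $L_\omega(\mathcal V)$ be a coordinate of $E$, shared by all groups. It enters (3) with coefficient $R_\omega(\mathcal W)$.

For fixed $W$, all these coordinates are linear in the heads, and all coefficients are independent of the heads. This proves (3).

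**• Step 4: Counting.** For $1\le i\le m$ we have $\binom n{i-1}\le\frac m\ell\binom ni$. Hence

$$\binom n{m-j}6^{\ell+j}\le B\,2^\ell(6m/\ell)^j.$$

There are therefore at most $(m+1)B2^\ell(6m/\ell)^s$ words of type 1 and at most $sB2^\ell$ of type 2. Multiplying only the first count by the number of groups gives the bound on $P$. ∎

**Proof of Theorem 3.** Choose $\gamma\in(0,1)$ with $\gamma\log_2(6e/\gamma)<\eta$. Then choose an integer $\Lambda$ with $\gamma\log_2\Lambda>1/\eta$. Set

$$m=\lceil\log_2r\rceil,\quad s=\lceil\gamma m\rceil,\quad\ell=6\Lambda m,\quad c=12\Lambda+3+\lceil1/\eta\rceil.$$

For large $r$ and $d\ge r^c$ we have $d\ge2^\ell$, and

$$k\le(6em/s)^s\le(6e/\gamma)^{\gamma m+1}\le r^\eta,\qquad B\le4^{\ell+m}\le(2r)^{12\Lambda+2}\le r^c,$$

$$P/B\le(m+1)\big(2d\,r^{-\gamma\log_2\Lambda}+(2r)^{6\Lambda}\big)\le d\,r^{-1/\eta}.\qquad∎$$

**Size of the coefficients.** The absolute coefficients of each form in Step 1 sum to at most $6$. If the entries of $W$ lie in $[-1,1]$, then each entry of $\Gamma$ and the $\ell_1$ norm of each row of $E$ are at most $6^n=r^{O_\eta(1)}$ in absolute value. For heads with entries in $[-1,1]$, rounding all weights to $O_\eta(\log(rd/\varepsilon))$ bits therefore changes each $\beta_t$ by at most $\varepsilon$. Under (1), a batch violates this condition with probability at most $2rBe^{-r/2}$, and we may predict zero on such a batch.

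## Appendix D. Proof of Theorem 4

**Part (a).** There are $T\le S$ tasks, since each has its own head weight. Each nonzero coordinate of $\beta_t$ requires its own first-layer weight in the subnetwork, so there are at most $F$ such coordinates. Append them.

**Part (b).** Let $\mathbb K$ be the field generated over the rationals by the current list, which starts empty. Let $\mathbb K'$ be its extension by the coordinates of $\beta_t$. Append a transcendence basis of $\mathbb K'/\mathbb K$ and a primitive element of the remaining finite extension. The coordinates of $\beta_t$ are now ratios of integer polynomials in the list, with a common nonzero denominator. Append the inverse of that denominator. A polynomial architecture then fits the task.

All entries lie in the field generated by the joint network's weights, which has transcendence degree at most $S$. So the transcendence bases have at most $S$ elements in total. The list has length at most $S+2T\le3S$.

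**Part (c).** Apply Theorem 3 with parameter $\eta_0=\eta^2/10$, a large $r$, and $d=r^c$. Let the input dimension be $D=\lfloor r^{\eta/3}\rfloor$. Draw $W$ as in (1), and independent Gaussian vectors $v_{b,i}\in\mathbb R^r$ for $b\in[B]$ and $i\in[D]$. For $b=1,\dots,B$ in turn, present the $d$ tasks

$$\beta_{b,q}=\big((W^\top v_{b,i})_q\big)_{i\in[D]}\in\mathbb R^D,\qquad q\in[d].$$

We call these tasks domain $b$.

**• Step 1: The joint network.** Give hidden unit $j\in[P]$ the weight $E(v_{1,i},\dots,v_{B,i})_j$ on input $i$. Give task $(b,q)$ the corresponding row of $\Gamma$ as its head. By (3), every task is fitted. Since $PD\le Bd$, the sequence is $(S,F)$-realizable with

$$S=2Bdk,\qquad F=k(D+1).$$

Here $r^{\eta/3}\le F\le2r^{\eta_0+\eta/3}$. Thus $S\le F^{O_\eta(1)}$. For large $r$ we also have $F^{1/\eta}\le r/2$ and $16k^2\le F^\eta$.

**• Step 2: The learner.** Suppose it appends $P_b$ weights during domain $b$. The $d$ subnetworks of this domain read at most $dr/2$ earlier weights in total. Their values at the standard basis vectors form the matrix $W^\top[v_{b,1},\dots,v_{b,D}]$. Lemma 1, applied with $D$ columns, gives

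$$\frac{dr}2+\frac{2r}{D}P_b\ge rd.$$

So $P_b\ge dD/4$. Summing over the domains,

$$\sum_bP_b\ \ge\ \frac{BdD}{4}\ =\ \frac{SD}{8k}\ \ge\ \frac{SF}{16k^2}\ \ge\ SF^{1-\eta}.\qquad∎$$

## Appendix E. Proofs of Theorem 5 and Proposition 1

**Fact 1 (Warren's bound; see Goldberg and Jerrum, 1995).** *If $N\ge\nu$, then $N$ real polynomials of degree at most two in $\nu$ variables attain at most $(16eN/\nu)^\nu$ sign vectors in $\{-1,0,1\}^N$.*

**Proof of Theorem 5.** Take $d=r^c$ and $B$ from Theorem 3. Put $T=Bd$, and let the input dimension be $T$. Draw $A\in\{\pm1\}^{r\times d}$ uniformly. For each $b\in[B]$, independently draw a uniformly random orthonormal family of linear functions $\psi_{b,1},\dots,\psi_{b,r}$. Present the domains $b=1,\dots,B$ in turn, each consisting of the tasks

$$f_{b,q}=r^{-1/2}\sum_{\lambda=1}^rA_{\lambda q}\psi_{b,\lambda},\qquad q\in[d].$$

Identity (3), with $W=A/\sqrt r$, is linear in the heads. It therefore remains true when $(v_b)_\lambda$ is replaced by the function $\psi_{b,\lambda}$. The $P$ coordinates of $E$ become channels, and the rows of $\Gamma$ become heads. This proves (a). The coefficient bounds in Appendix C show that, after normalizing the channels, the heads have $\ell_1$ norm $r^{O_\eta(1)}$.

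For (b), put $K=\lfloor\delta r/\ln T\rfloor$ and $u=\lceil\sqrt\delta\,d\rceil$. Call a domain *light* if at most $u$ channels are appended during it. At least a $1-\sqrt\delta$ fraction of the domains are light. Fix a domain and drop its index.

**• Step 1: Removing the old channels.** Let $\Pi$ be the orthogonal projection onto the span of the channels frozen before this domain. Given the past, $f_q$ is a uniformly random unit linear function. Since $\Pi$ has rank at most $\delta T$, we have $\mathbb E\|\Pi f_q\|^2\le\delta$.

Let $\hat f_q$ be the learner's predictor, and define

$$M_{\lambda q}=\sqrt r\,\langle(I-\Pi)\hat f_q,\psi_\lambda\rangle.$$

Let $\bar M$ be $M$ clipped entrywise to $[-1,1]$. Put $e_q^2=\frac1r\sum_\lambda(\bar M_{\lambda q}-A_{\lambda q})^2$, so $0\le e_q\le2$. By Bessel's inequality,

$$\|\hat f_q-f_q\|\ge\|(I-\Pi)\hat f_q-f_q\|-\|\Pi f_q\|\ge e_q-\|\Pi f_q\|.$$

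Hence $\|\hat f_q-f_q\|^2\ge e_q^2-4\|\Pi f_q\|$, and

$$\frac1d\sum_q\|\hat f_q-f_q\|^2\ge1-\frac{2\langle A,\bar M\rangle}{rd}-\frac4d\sum_q\|\Pi f_q\|.\tag{6}$$

**• Step 2: Counting sign patterns.** The operator $I-\Pi$ annihilates the old channels. In a light domain, each column of $M$ is therefore a combination of at most $K$ columns of a single $r\times u$ matrix. Let $\mathcal S$ be the set of matrices $\operatorname{sign}(M-\tau)$, over all $M$ of this form and all real thresholds $\tau$. This set does not depend on $A$.

There are at most $u^{dK}\le e^{\delta rd}$ choices of supports. For each choice, the entries of $M-\tau$ are quadratic polynomials in

$$\nu=dK+ur+1\le4\sqrt\delta\,rd\le rd$$

variables. Fact 1 gives

$$\ln|\mathcal S|\le rd\big(\delta+4\sqrt\delta\ln(4e/\sqrt\delta)\big).$$

Put $\rho=\max_{\sigma\in\mathcal S}\langle A,\sigma\rangle/(rd)\ge0$. The maximal inequality for Rademacher sums gives

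$$\mathbb E\rho\le\sqrt{2\ln|\mathcal S|/(rd)}=O(\delta^{1/5}).$$

**• Step 3: Conclusion.** Entrywise, $\bar M=\frac12\int_{-1}^1\operatorname{sign}(M-\tau)\,d\tau$. So $\langle A,\bar M\rangle\le rd\rho$ in a light domain. Use (6) in light domains and nonnegativity of the risk in the others. The expected average excess risk is at least

$$1-\sqrt\delta-2\,\mathbb E\rho-4\sqrt\delta\ \ge\ 1-C\delta^{1/5}.\qquad∎$$

**Proof of Proposition 1.** Put $\gamma=\varepsilon/\kappa$ and maintain a list of unit vectors. For each task, start with no channel selected. Let $\varrho$ be the residual of $\beta_t$ after orthogonal projection onto the selected channels. While $\|\varrho\|>2\varepsilon$, select a listed $\psi$ with $|\langle\psi,\varrho\rangle|\ge\gamma^2\|\varrho\|/2$. If there is none, append and select $\varrho/\|\varrho\|$.

Each selection multiplies $\|\varrho\|^2$ by at most $1-\gamma^4/4$. This gives the per-task bound.

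An appended vector $\psi$ satisfies $\langle\psi,\beta_t\rangle=\|\varrho\|>2\varepsilon$. Therefore $|\langle\psi,\phi\rangle|>\gamma$ for one of the $R$ unknown vectors $\phi$, and we charge $\psi$ to it. Suppose $n\ge1$ vectors are charged to $\phi$, and sign them to correlate positively with it. By the append rule, their pairwise inner products are below $\gamma^2/2$. Hence

$$n^2\gamma^2<\Big\|\sum\pm\psi\Big\|^2\le n+n^2\gamma^2/2,$$

so $n<2/\gamma^2$. Summing over the $R$ vectors completes the proof. ∎
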